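# Adam with Bandit Sampling Is Optimal for Nonsmooth Nonconvex Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam adapts to different parameters, and bandit sampling is meant to make it adapt to different training examples as well. We determine how much this can gain when the losses are Lipschitz but neither convex nor smooth. We give a sampling rule that adds one moving average per example to clipped Adam and tracks example importance as it changes during training. Suppose $A_{ji}$ bounds the gradient of example $j$ on parameter block $i$. For small $\epsilon$, the method finds a $(\delta,\epsilon)$-stationary point with $O(\Phi(A)^2\delta^{-1}\epsilon^{-3})$ gradients, where $\Phi(A)$ is the cost of the best joint choice of sampling distribution and preconditioner. For every matrix $A$ and sufficiently wide blocks, we prove a matching lower bound for all randomized algorithms, even those that know $A$ and receive exact gradients. We also show that the ideal sampler, which knows all current gradient norms, cannot be imitated: on some problems with $n$ examples, every algorithm needs $\Omega(n)$ times as many gradients.

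## 1 Introduction

Stochastic gradient methods estimate the gradient of a training loss from randomly chosen examples. Adam [14] rescales this estimate for each parameter, but it normally draws the examples uniformly. Liu, Wu and Mozafari [16] proposed learning the sampling distribution with a bandit algorithm. Their target was the distribution proportional to the current gradient norms, and their aim was faster training of deep networks.

The available theory does not establish such a speedup. Kim and Oh [13] found errors in the analysis of [16] and gave a regret bound for a modified method. Its leading term, $O(d\sqrt T)$, is the same as for uniform sampling. Both analyses assume convexity. This leaves open how much sampling can help Adam on nonconvex, nonsmooth losses, which distribution it should learn, and whether that distribution can be tracked as it changes.

In this paper, we answer these questions. Our sampler credits each selected example with its squared gradient, measured in Adam's current preconditioner. It samples in proportion to a moving average of these credits. We prove three results.

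1. **The sampler tracks local importance** (Theorem 2). Up to a lower-order term, it matches the best pair of sampling distribution and preconditioner. The pair may differ from one ball of radius $\delta$ to the next.
2. **No algorithm does better** (Theorem 3). For every matrix of gradient bounds, the leading term is optimal up to a universal constant. Uniform sampling can be slower by a factor of order $n$, whatever optimizer it is paired with.
3. **Pointwise importance cannot be tracked** (Theorem 4). If only the average gradient norm at each point is bounded, every algorithm is slower than the ideal sampler by a factor of order $n$. Uniform sampling is then optimal.

The main difficulty is in the lower bounds. Those for stochastic optimization rely on an oracle that adds fresh noise to each answer. A training set has no such noise, because each loss is a fixed function that can be queried exactly. We instead perturb a loss by a function of arbitrarily small amplitude. The perturbed gradient exposes only one of many hidden directions per query, while its derivative along the descent direction barely changes. The perturbation therefore hides information without creating stationary points.

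## 2 Related Work

**Importance sampling and bandit methods.** Zhao and Zhang [23] analyze sampling proportional to gradient norms or Lipschitz constants. Namkoong et al. [17], Salehi et al. [20] and Borsos et al. [4] learn a distribution from bandit feedback and compare it with a fixed one. El Hanchi and Stephens [10] compete with the optimal distribution at each iteration, assuming smooth losses and decreasing step sizes. These works measure variance in a fixed norm. Our sampler uses the norm that Adam is learning at the same time.

**Adam on nonsmooth nonconvex losses.** Goldstein stationary points [11] of a Lipschitz function can be found with $\tilde O(\delta^{-1}\epsilon^{-3})$ exact gradients [22, 9]. Cutkosky, Mehta and Orabona [8] obtain this rate with stochastic gradients by a reduction to online learning. Ahn et al. [2] interpret Adam as discounted follow-the-regularized-leader. Ahn and Cutkosky [1] combine these ideas to analyze clipped Adam for a given stochastic oracle. Our Theorem 1 adapts their argument to arbitrary samplers. The new part of our upper bound is the sampler and its analysis in Lemma 1.

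**Lower bounds.** The rate $\delta^{-1}\epsilon^{-3}$ is optimal for noisy oracles [8, 3]. With exact gradients, the dimension-free randomized bounds that we know are of order $\epsilon^{-2}$ [15] and $\delta^{-1}\epsilon^{-1}$, the latter inherited from smooth optimization [5]. Deterministic algorithms have no dimension-free rate [12]. Theorem 3 includes an $\Omega(\delta^{-1}\epsilon^{-3})$ bound for a single function, although our claim of novelty concerns finite sums. We borrow gated chains and random rotations from [5, 21], and the assignment of chain links to random examples from [6].

## 3 Preliminaries about Adam

We minimize $f=\frac1n\sum_{j=1}^n f_j$, where each $f_j$ is locally Lipschitz and $f(\theta_0)-\inf f\le\Delta$. The parameter $\theta$ is divided into $d$ blocks, such as layers or single coordinates. We write $|\cdot|$ for the Euclidean norm and $g_i$ for block $i$ of a vector $g$. For a positive probability vector $q\in\mathbb R^d$, define

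$$\|g\|_\infty=\max_i|g_i|,\qquad \|g\|_1=\sum_i|g_i|,\qquad \|g\|_{[q]}=\Big(\sum_i |g_i|^2/q_i\Big)^{1/2}.$$

The vector $q$ represents a preconditioner, and $\|g\|_1\le\|g\|_{[q]}$. Balls are taken in $\|\cdot\|_\infty$.

With $\partial f$ the Clarke subdifferential, let

$$\mathcal S_\delta(\theta)=\min\Big\{\|g\|_1:\ g\in\operatorname{conv}\bigcup_{\|\theta'-\theta\|_\infty\le\delta}\partial f(\theta')\Big\}.$$

A point with $\mathcal S_\delta(\theta)\le\epsilon$ is *$(\delta,\epsilon)$-stationary*. For $d=1$ this is Goldstein's definition. We count the queries needed to output $\hat\theta$ with $\mathbb E\,\mathcal S_\delta(\hat\theta)\le\epsilon$. A query names an example and a point. Our method uses only the gradient there. In the lower bounds, a query returns the germ of $f_j$ at that point, which includes its value and all its subgradients.

We call the problem *$(\delta,\Phi)$-regular* if, for every ball of radius $\delta$, there are $q$ and $L_1,\dots,L_n$ such that

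$$\|\nabla f_j\|_{[q]}\le L_j\ \text{ almost everywhere on the ball},\qquad \frac1n\sum_jL_j\le\Phi .$$

Both $q$ and the $L_j$ may change from ball to ball, and the algorithm does not know them.

Adam maintains moving averages $m_t$ and $v_t$ of the gradient and its square, and it steps along $-m_t/\sqrt{v_t}$. Following [1], we use decay rates $\beta_1=\beta$ and $\beta_2=\beta^2$, clip the update, and absorb normalizing constants into the step size. We keep one second moment per block, so blocks of size one give the usual coordinatewise rule. Throughout, $0/0=0$.

## 4 Adam with Bandit Sampling

### 4.1 Adaptive Example Selection

Algorithm 1 selects one example per iteration. As in [8], it evaluates the gradient at a random point near the current step. All losses are almost surely differentiable at that point.

> **Algorithm 1.** Clipped Adam with adaptive sampling.
>
> Given integers $B\ge2$ and $T\ge2B$, set $\beta=1-1/B$, $\alpha=\delta/(2B)$, $m_0=0$ and $v_0=0$. For $t=1,\dots,T$:
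>
> 1. Set $u_{t,i}=-\alpha\, m_{t-1,i}/\max\{\sqrt{v_{t-1,i}},\,|m_{t-1,i}|\}$ and $\theta_t=\theta_{t-1}+u_t$.
> 2. Set $x_t=\theta_{t-1}+\lambda_tu_t+\xi_t$, with $\lambda_t$ uniform on $[0,1]$ and $\xi_t$ uniform on the ball of radius $\alpha$.
> 3. Draw $J_t\sim p^t$ and set $\hat G_t=\nabla f_{J_t}(x_t)/(np^t_{J_t})$.
> 4. Set $m_t=\beta m_{t-1}+\hat G_t$ and $v_{t,i}=\beta^2v_{t-1,i}+|\hat G_{t,i}|^2$.
>
> Return $\hat\theta=\theta_a$, with $a$ uniform on $\{0,\dots,T-B\}$.

The first theorem applies to any sampler. The distribution $p^t$ may depend on the past and on $x_t$, provided that $p_j^t>0$ whenever $\nabla f_j(x_t)\neq0$. All proofs are in the appendix.

**Theorem 1.** *Suppose that on every ball of radius $\delta$ there is a $q$ with $\|\nabla f\|_{[q]}\le G$ almost everywhere. If $\mathbb E\sum_i\sqrt{v_{t,i}}\le\Gamma$ for all $t$, then*

$$\mathbb E\,\mathcal S_\delta(\hat\theta)\le\frac{12B\Delta}{\delta T}+\frac{60\,\Gamma}{B}+\frac{48\,G}{\sqrt B}.$$

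### 4.2 Update of Distribution $p^t$

By Theorem 1, the sampler should keep $\sum_i\sqrt{v_{t,i}}$ small. This differs from minimizing the variance, which corresponds to $\sum_iv_{t,i}$. Algorithm 2 credits each example with its contribution to the first sum.

> **Algorithm 2.** The distribution update rule.
>
> Start with $w_0=0\in\mathbb R^n$ and uniform $p^1$. After iteration $t$, set
>
> $$c_t=\sum_i\frac{|\hat G_{t,i}|^2}{\sqrt{v_{t,i}}},\qquad w_{t,j}=\beta w_{t-1,j}+c_t\mathbb 1(j=J_t),\qquad p^{t+1}_j=\frac1{2n}+\frac{w_{t,j}}{2\sum_l w_{t,l}}.$$
>
> If $w_t=0$, keep the uniform distribution.

The rule has no hyperparameter of its own. With a segment tree and one global decay factor, sampling and updating take $O(\log n)$ time once $c_t$ is computed.

**Lemma 1.** *On a $(\delta,\Phi)$-regular problem, Algorithm 2 ensures $\mathbb E\sum_i\sqrt{v_{t,i}}\le15\,\Phi(\sqrt B+n)$ for all $t$.*

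Together, Theorem 1 and Lemma 1 give the convergence rate.

**Theorem 2.** *Let the problem be $(\delta,\Phi)$-regular and let $0<\epsilon\le\Phi$. For a choice of $B$ depending only on $n$ and $\Phi/\epsilon$, Algorithms 1 and 2 achieve $\mathbb E\,\mathcal S_\delta(\hat\theta)\le\epsilon$ with*

$$T=O\left(\Big(1+\frac{\Delta}{\delta\epsilon}\Big)\Big(\frac{\Phi^2}{\epsilon^2}+\frac{n\Phi}{\epsilon}\Big)\right)$$

*gradient evaluations.*

### 4.3 Comparison with Uniform Sampling

Let $A$ be a nonnegative $n\times d$ matrix with no zero row or column. A problem has *profile* $A$ if $|\nabla_if_j|\le A_{ji}$ almost everywhere. For a positive distribution $p$, define

$$\sigma_i=\Big(\sum_j\frac{A_{ji}^2}{n^2p_j}\Big)^{1/2},\qquad \Phi(A;p)=\sum_i\sigma_i,\qquad \mu_j=\frac1{\Phi(A;p)}\sum_i\frac{A_{ji}^2}{n^2p_j\sigma_i}. \tag{1}$$

The numbers $\mu_j$ sum to one and give each example's share of the cost. Let $\Phi(A)=\inf_p\Phi(A;p)$.

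**Lemma 2.** *The infimum is attained at a positive distribution $p^*$, at which $\mu=p^*$. Every problem with profile $A$ is $(\delta,\Phi(A))$-regular for all $\delta$.*

For a fixed distribution $p$, Jensen's inequality gives $\mathbb E\sqrt{v_{t,i}}\le\sigma_i\sqrt B$. By Theorem 1, sampling from $p$ therefore needs $O(\Delta\Phi(A;p)^2/(\delta\epsilon^3))$ gradients for small $\epsilon$. Bandit sampling replaces $\Phi(A;p)$ by $\Phi(A)$. Two examples show the size of the gain.

First, let $A_{ji}=1/(ij)$, a deterministic version of the doubly heavy-tailed model in [16]. Uniform sampling gives $\Phi(A;p)=\Theta(\log d/\sqrt n)$. The optimal choice $p_j\propto1/j$ gives $\Theta(\log d\log n/n)$.

Second, let $d=n^2$. Give example 1 the bound $1/n$ on every block. Give each other example the bound $1$ on block 1 and zero elsewhere. All rows have Euclidean norm one, so sampling by Lipschitz constants is uniform, and $\sqrt n\le\Phi(A;p)\le\sqrt n+1$. Putting half of the probability on example 1 shows that $\Phi(A)\le2\sqrt2$. Thus the usual importance weights can miss a speedup of order $n$.

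Table 1 collects these rates. The next section proves the matching lower bounds and the last row.

**Table 1.** Gradient complexity for small $\epsilon$, up to constants, in units of $\Delta/(\delta\epsilon^3)$.

| Problem class | Best with uniform sampling | Algorithms 1 and 2 | Best of all algorithms |
|---|---|---|---|
| Profile $A$ | $\Phi(A;\text{uniform})^2$ | $\Phi(A)^2$ | $\Phi(A)^2$ |
| First example | $\log^2d\,/n$ | $\log^2d\,\log^2n\,/n^2$ | $\log^2d\,\log^2n\,/n^2$ |
| Second example | $n$ | $1$ | $1$ |
| Pointwise bound (3) | $nL^2$ | $nL^2$ | $nL^2$ |

## 5 Lower Bounds

### 5.1 Setup

An algorithm may be randomized, use unlimited computation, and query or output arbitrary points. Both lower bounds follow from one construction. Let $c_0=1/20000$.

**Lemma 3.** *Let $k\ge N\ge1$ and $\nu\ge1$ be integers, and let $\rho>0$. For every sufficiently large $m$, there are random Lipschitz functions $h_1,\dots,h_\nu:\mathbb R^m\to\mathbb R$, with sum $h$, that have the following properties.*

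*(a) Almost everywhere $\sum_\ell|\nabla h_\ell|\le1$, and $h(0)-\inf h\le2N\rho/\sqrt k$.*

*(b) Suppose an algorithm makes at most $c_0\nu Nk$ queries to the functions $h_\ell$ and outputs $x$. With probability at least $0.99$, there is a vector $u$ with $|u|\le1$ such that, for almost every $x'$,*

$$\langle\nabla h(x'),u\rangle\le\frac{c_0}{\sqrt k}\Big(\frac{2|x'-x|}{\rho}-1\Big). \tag{2}$$

### 5.2 Optimality for Every Profile

**Theorem 3.** *There is a universal $c>0$ with the following property. Fix a profile $A$, and consider either*

*(a) all algorithms, with $\Phi=\Phi(A)$; or*

*(b) algorithms that draw their examples independently from a fixed $p$ with $\min_jp_j\ge1/(4n)$, with $\Phi=\Phi(A;p)$.*

*Let $\epsilon\le c\min\{\Delta/\delta,\ \delta\Phi^2/(n\Delta)\}$, and let the blocks have sufficiently large dimension. An algorithm that achieves $\mathbb E\,\mathcal S_\delta(\hat\theta)\le\epsilon$ on all problems with profile $A$ and initial gap at most $\Delta$ needs at least $c\,\Delta\Phi^2/(\delta\epsilon^3)$ queries.*

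If also $\epsilon\le\Phi(A)/n$, then Theorem 2, Lemma 2 and Theorem 3(a) show that the complexity is

$$\Theta\left(\frac{\Delta\,\Phi(A)^2}{\delta\epsilon^3}\right).$$

The constants do not depend on $A$, $n$ or $d$. The method attains this rate knowing only the number $\Phi(A)$, whereas the lower bound allows knowledge of the whole matrix.

### 5.3 Comparison with the Ideal Sampler

Regularity bounds each example's gradient over a ball. One might hope to need only a bound at each point. For $d=1$, this condition is

$$\frac1n\sum_j|\nabla f_j(x)|\le L\quad\text{for almost every }x. \tag{3}$$

The ideal sampler is given all gradient norms for free and uses $p^t_j\propto|\nabla f_j(x_t)|$. Then $|\hat G_t|\le L$, so Theorem 1 applies with $\Gamma=L\sqrt B$. It needs $O(\Delta L^2/(\delta\epsilon^3))$ gradients.

Any sampler with $p_j^t\ge1/(2n)$ has $\mathbb E|\hat G_t|^2\le2nL^2$. It therefore achieves the same bound multiplied by $O(n)$. This factor is unavoidable.

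**Theorem 4.** *There is a universal $c>0$ with the following property. Let $\epsilon\le c\min\{\Delta/\delta,\ \delta L^2/\Delta\}$, and let the dimension be sufficiently large. An algorithm that achieves $\mathbb E\,\mathcal S_\delta(\hat\theta)\le\epsilon$ on all problems satisfying (3) with initial gap at most $\Delta$ needs at least $c\,n\Delta L^2/(\delta\epsilon^3)$ queries.*

## 6 Conclusion

One extra moving average per example makes clipped Adam optimal for every gradient profile on nonsmooth nonconvex finite sums, for small $\epsilon$. Importance that is stable over the radius $\delta$ can be learned from bandit feedback. Importance defined only pointwise cannot.

We have not shown that the lower-order term $n\Phi/\epsilon$ in Theorem 2 is necessary. The upper bound holds for any blocks, including single coordinates, but the lower bounds need wide blocks. We analyze one example per iteration and report no experiments.

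## A Proof of Theorem 1

For any vectors $g_s$ and any $q$, Cauchy–Schwarz gives

$$\sum_i\Big(\sum_s|g_{s,i}|^2\Big)^{1/2}\le\Big(\sum_s\|g_s\|_{[q]}^2\Big)^{1/2}. \tag{4}$$

Also, $x_{a+1},\dots,x_{a+B}$ lie within distance $(B+1)\alpha\le\delta$ of $\theta_a$.

**A regret inequality.** We use a form of the scale-free bound in [18]. For Euclidean vectors $g_1,\dots,g_t$, set

$$M_s=\sum_{r\le s}g_r,\qquad\eta_s=\Big(\sum_{r\le s}|g_r|^2\Big)^{1/2},\qquad z_s=-\frac{M_{s-1}}{\max\{\eta_{s-1},|M_{s-1}|\}}.$$

Then

$$\sum_{s\le t}\langle g_s,z_s\rangle\le4\eta_t-|M_t|. \tag{5}$$

To prove this, let $H(M,\eta)=\max_{|z|\le1}(-\langle M,z\rangle-\eta|z|^2/2)$. This function is nonincreasing in $\eta$. As a function of $M$, it is $1$-Lipschitz and $(1/\eta)$-smooth, with gradient $-z_s$ at $(M_{s-1},\eta_{s-1})$. Hence

$$H(M_s,\eta_s)\le H(M_{s-1},\eta_{s-1})-\langle g_s,z_s\rangle+\min\Big\{2|g_s|,\frac{|g_s|^2}{2\eta_{s-1}}\Big\}.$$

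If $\eta_{s-1}=0$, this holds with the last term equal to $2|g_s|$. The last term is at most $3|g_s|^2/(2\eta_{s-1}+|g_s|)\le3(\eta_s-\eta_{s-1})$. Summing over $s$ and using $H(M_t,\eta_t)\ge|M_t|-\eta_t/2$ proves (5).

**The first moment is small on average.** Let $R_t=\sum_{s\le t}\beta^{t-s}\langle\hat G_s,u_s\rangle$. Apply (5) in each block with $g_s=\beta^{t-s}\hat G_{s,i}$, for which $\alpha z_s=u_{s,i}$. This gives

$$\mathbb ER_t\le\alpha(4\Gamma-\mathbb E\|m_t\|_1).$$

Let $\tilde f(\theta)=\mathbb Ef(\theta+\xi_1)$. The estimate $\hat G_t$ is conditionally unbiased for $\nabla f(x_t)$. Integrating over $\lambda_t$ and $\xi_t$ gives $\mathbb E\langle\hat G_t,u_t\rangle=\mathbb E[\tilde f(\theta_t)-\tilde f(\theta_{t-1})]$. Since $f$ is $G$-Lipschitz in $\|\cdot\|_\infty$,

$$-\Delta-\alpha G\le\mathbb E\sum_{t\le T}\langle\hat G_t,u_t\rangle=\mathbb E\Big[R_T+\frac1B\sum_{t<T}R_t\Big].$$

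Rearranging and using $T\ge2B$, we get

$$\frac1T\sum_{t\le T}\mathbb E\|m_t\|_1\le\frac{2B^2\Delta}{\delta T}+G+6\Gamma. \tag{6}$$

**Removing the noise.** Let $\bar m_t=\sum_{s\le t}\beta^{t-s}\nabla f(x_s)$. As in [19], apply (5) to the martingale differences $\beta^{t-s}(\hat G_{s,i}-\nabla_if(x_s))$. The left side has mean zero, so

$$\mathbb E\|m_t-\bar m_t\|_1\le4\Gamma+4\,\mathbb E\sum_i\Big(\sum_{s\le t}\beta^{2(t-s)}|\nabla_if(x_s)|^2\Big)^{1/2}.$$

Split the times into groups of $B$, counting backward from $t$. Each group lies in one ball of radius $\delta$. By (4) and $\beta^B\le1/e$, group $l=0,1,\dots$ contributes at most $e^{-l}G\sqrt B$ to the last sum. Therefore

$$\mathbb E\|m_t-\bar m_t\|_1\le4\Gamma+7G\sqrt B. \tag{7}$$

**The output.** We have

$$\sum_{s=a+1}^{a+B}\nabla f(x_s)=\bar m_{a+B}-\bar m_a+\frac1B\sum_{s=a}^{a+B-1}\bar m_s .$$

The norm $\|\cdot\|_1$ of the left side is at least $B\,\mathcal S_\delta(\theta_a)$. There are at least $T/2$ possible values of $a$, so

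$$\mathbb E\,\mathcal S_\delta(\hat\theta)\le\frac6{BT}\sum_{t\le T}\mathbb E\|\bar m_t\|_1 .$$

Substituting (6) and (7) proves the theorem. ∎

## B Proof of Lemma 1 and Theorem 2

Let $W_t=\sum_jw_{t,j}=\sum_{s\le t}\beta^{t-s}c_s$. For nonnegative numbers $a_s$,

$$\sqrt{\textstyle\sum_sa_s}\le\sum_s\frac{a_s}{\sqrt{a_1+\dots+a_s}}\le2\sqrt{\textstyle\sum_sa_s}.$$

Apply this with $a_s=\beta^{2(t-s)}|\hat G_{s,i}|^2$. The left inequality gives $\sum_i\sqrt{v_{t,i}}\le W_t$. Deleting terms only decreases the denominators. So the right inequality and (4) give, for every set $I$ of times up to $t$ and every $q$,

$$\sum_{s\in I}\beta^{t-s}c_s\le2\Big(\sum_{s\in I}\|\hat G_s\|_{[q]}^2\Big)^{1/2}. \tag{8}$$

Fix $t$, let $t_0=\max\{t-B,0\}$, and condition on the history through $t_0$. Take the $q$ and $L_j$ for the ball around $\theta_{t_0}$. Increase the $L_j$ if necessary so that their mean is $\Phi$, and put $\pi_j=L_j/(n\Phi)$. Call a time $s\in(t_0,t]$ *covered* if $p^s_{J_s}\ge\pi_{J_s}/8$. We divide the times in $(t_0,t]$ into three sets.

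*Covered times.* For each $s$,

$$\mathbb E\big[\|\hat G_s\|_{[q]}^2\,\mathbb 1(s\text{ covered})\big]\le\sum_j\frac{8L_j^2}{n^2\pi_j}=8\Phi^2 .$$

By (8) and Jensen's inequality, covered times contribute at most $2\Phi\sqrt{8B}$ to $\mathbb EW_t$.

*The last uncovered time of each example.* When $J_s=j$, we have $\|\hat G_s\|_{[q]}\le2L_j$, because $p_j^s\ge1/(2n)$. By (8), these times contribute at most $4(\sum_jL_j^2)^{1/2}\le4n\Phi$.

*The other uncovered times.* Let $s$ be the last uncovered time of example $j$. The definition of $p^s$ gives $w_{s-1,j}\le\pi_jW_{s-1}/4$. Thus all earlier selections of $j$ contribute at most

$$\beta^{t-s+1}w_{s-1,j}\le\frac{\pi_j}4\beta^{t-s+1}W_{s-1}\le\frac{\pi_j}4W_t .$$

Their total over $j$ is at most $W_t/4$.

Times up to $t_0$ contribute at most $W_{t_0}/e$. Adding the contributions and removing the conditioning,

$$\tfrac34\,\mathbb EW_t\le e^{-1}\,\mathbb EW_{t_0}+2\Phi\sqrt{8B}+4n\Phi .$$

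Since $15(3/4-1/e)>2\sqrt8$, induction gives $\mathbb EW_t\le15\Phi(\sqrt B+n)$. This proves Lemma 1.

Regularity allows $G=\Phi$ in Theorem 1. The resulting bound is

$$\frac{12B\Delta}{\delta T}+\frac{948\,\Phi}{\sqrt B}+\frac{900\,n\Phi}B .$$

It is at most $\epsilon$ for $B=\lceil\max\{(3000\Phi/\epsilon)^2,\,3000n\Phi/\epsilon\}\rceil$ and $T=B\lceil\max\{2,\,36\Delta/(\delta\epsilon)\}\rceil$. This proves Theorem 2. ∎

## C Proof of Lemma 2

Because $A$ has no zero row, $\Phi(A;p)$ tends to infinity at the boundary of the simplex. It therefore has a positive minimizer $p^*$. Its partial derivative in $p_j$ is $-\Phi(A;p)\mu_j/(2p_j)$. These derivatives are equal at $p^*$, so $\mu=p^*$.

At $p^*$, put $q_i=\sigma_i/\Phi(A)$. Then

$$\|\nabla f_j\|_{[q]}^2\le\Phi(A)\sum_iA_{ji}^2/\sigma_i=\big(np_j^*\Phi(A)\big)^2 .$$

The bounds $L_j=np_j^*\Phi(A)$ have mean $\Phi(A)$. ∎

## D Proof of Lemma 3

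We first construct an unscaled function using parameters $\gamma,\vartheta,R>0$. With $k$ and $N$ fixed, $o(1)$ denotes a quantity that can be made uniformly as small as desired by taking $\gamma$ small, then $\vartheta$ small, and then $R$ large. The dimension $m$ is chosen last. Statements about gradients hold almost everywhere. We write $[z]_a^b=\min\{\max\{z,a\},b\}$.

### D.1 A chain of stages

Let $y=(y_1,\dots,y_N)$, where each *stage* $y_r$ lies in $\mathbb R^k$ and has mean $\bar y_r$. Define

$$S_r=\frac1k\sum_a[y_{r,a}]_{-3}^{3},\qquad s_r^\pm=\frac1k\sum_a[\pm y_{r,a}-1]_0^1 .$$

Set $G_1^+=1$ and $G_1^-=0$. For $r>1$, set $G_r^\pm=[8s_{r-1}^\pm-1]_0^1$. Let $G_r=G_r^++G_r^-$ and

$$\phi_0(y)=-\sum_r\big(G_r^+(S_r+3)+G_r^-(S_r-3)\big).$$

The function $\phi_0$ is continuous and piecewise polynomial, with $\phi_0(0)=-3$ and $|\phi_0|\le6N$. It is nonincreasing in every coordinate. Indeed, $S_r$ and $G_r^+$ are nondecreasing, $G_r^-$ is nonincreasing, and $S_r-3\le0\le S_r+3$. Each partial derivative has magnitude at most $(2+8\cdot6)/k$. Hence $|\nabla\phi_0|\le50\sqrt{N/k}\le50$.

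Let $D_r$ denote the derivative in the direction that adds one to every coordinate of stage $r$. We always have $D_r\phi_0\le0$. Suppose $r$ is the first stage of $y$ with $s_r^+<1/3$ and $s_r^-<1/3$. Then

$$D_r\phi_0(y')\le-\tfrac14\qquad\text{whenever }|y'-y|\le\sqrt k/12. \tag{9}$$

To see this, note that the mean absolute change in each stage is at most $1/12$. If $r>1$, one of $s_{r-1}^\pm$ therefore remains at least $1/4$. So $G_r(y')\ge1$ in all cases. More than a third of the coordinates of $y_r$ lie in $(-2,2)$, and at most a twelfth move by one or more. Thus at least a quarter of the coordinates of $y_r'$ lie in $(-3,3)$, which gives (9).

### D.2 A staircase approximation of the mean

For $z\in\mathbb R^k$, let

$$\tau_0(z)=\sup\Big\{t:\ \sum_{a=1}^k\Big\lfloor\frac{z_a-t}{\gamma}+\frac ak\Big\rfloor\ge0\Big\}.$$

Then $|\tau_0(z)-\bar z|\le\gamma$. The function $\tau_0$ is nondecreasing and satisfies $\tau_0(z+t\mathbf 1)=\tau_0(z)+t$. It is therefore $1$-Lipschitz in the maximum norm.

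Let $\tau$ be the convolution of $\tau_0$ with a smooth density supported on $[-\gamma/(10k),\gamma/(10k)]^k$. Then $\nabla\tau$ is everywhere a probability vector, the Hessian of $\tau$ is bounded, and $|\tau(z)-\bar z|\le2\gamma$.

For any $z$, at most one index $a$ satisfies $\operatorname{dist}(a/k-\tau_0(z)/\gamma,\mathbb Z)\le0.4/k$. Call it the *exposed index* of $z$. We claim that

$$\partial_a\tau=0\text{ near }z,\quad\text{if }z_a=0\text{ and }a\text{ is not exposed}. \tag{10}$$

Let $z'$ be within $\gamma/(5k)$ of $z$ in the maximum norm. Then $(z'_a-\tau_0(z'))/\gamma+a/k$ is not an integer. So the $a$-th floor is constant near $(z',\tau_0(z'))$. The sum defining $\tau_0$ is monotone in $t$, so a small change of $z'_a$ leaves $\tau_0$ unchanged. Convolving proves (10).

### D.3 The hard functions

Define

$$\omega_r=G_r\Big[2-16\max_{r'\ge r}\max\{s_{r'}^+,s_{r'}^-\}\Big]_0^1 .$$

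We have $0\le\omega_r\le2$. At most one $\omega_r$ is nonzero at any point: if $G_{r'}>0$ and $r<r'$, then one of $s_{r'-1}^\pm$ exceeds $1/8$, which forces $\omega_r=0$.

Put $z_{r,a}=y_{r,a}-[y_{r,a}]_{-\vartheta}^{\vartheta}$. Define one common piece and one piece per coordinate:

$$\phi_*=\phi_0-\sum_r\omega_r\big(\tau(z_r)-\bar y_r\big),\qquad \phi_{r,a}=-\omega_r\,(y_{r,a}-z_{r,a})\,\partial_a\tau(z_r).$$

Let $\phi=\phi_*+\sum_{r,a}\phi_{r,a}$, so $\phi=\phi_0+o(1)$. When we differentiate, the terms containing $\nabla\omega_r$ or the Hessian of $\tau$ are $o(1)$. The derivatives of $z_{r,a}$ and $y_{r,a}-z_{r,a}$ add to one. Consequently

$$\nabla_{y_r}\phi=\nabla_{y_r}\phi_0-\omega_r\big(\nabla\tau(z_r)-\mathbf 1/k\big)+o(1).$$

Since $\nabla\tau$ is a probability vector,

$$D_r\phi=D_r\phi_0+o(1),\qquad |\nabla\phi_*|+\sum_{r,a}|\nabla\phi_{r,a}|\le56+o(1). \tag{11}$$

Choose a uniformly random orthonormal family $e_{r,a}\in\mathbb R^m$, and set $y_{r,a}=\langle e_{r,a},x\rangle$. Independently, give each pair $(r,a)$ a uniformly random *owner* in $\{1,\dots,\nu\}$.

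It remains to handle queries of very large norm. For a subset $E$ of the family, let $\Pi_E$ project onto its orthogonal complement. Let $x_\perp$ be the component of $x$ orthogonal to the whole family. Define

$$\Lambda(x)=\tfrac12\min_E\,(1+1/R)^{|E|}\,|\Pi_Ex| .$$

For large $R$, this function is $1$-Lipschitz and $|x_\perp|/2\le\Lambda(x)\le|x_\perp|$. A minimizing $E$ satisfies $|\Pi_Ex|\le(1+1/R)^{Nk}|x_\perp|$, and $x_\perp$ is an orthogonal projection of $\Pi_Ex$. Hence

$$\nabla\Lambda(x)=\frac{x_\perp}{2|x_\perp|}+o(1)\qquad(x_\perp\ne0). \tag{12}$$

Let $\zeta=[3-\Lambda/R]_0^1$. Define $h_\ell$ as the sum of $\zeta\phi_{r,a}$ over the pairs owned by $\ell$, and add $\zeta\phi_*+(\Lambda-R)_+$ to $h_1$. Then

$$h=\zeta\phi+(\Lambda-R)_+ .$$

The pieces are bounded and $|\nabla\zeta|\le1/R$. Thus $\sum_\ell|\nabla h_\ell|\le60$ and $h(0)-\inf h\le7N$.

### D.4 Queries reveal the chain slowly

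We simulate the oracle while revealing some of the vectors $e_{r,a}$ together with their owners. There is a current stage $b$, initially $1$. All earlier stages are revealed, fewer than $k/16$ vectors of stage $b$ are revealed, and no later vector is revealed.

On a query to $h_\ell$ at $x$, the simulation proceeds as follows.

1. It computes $z_b$ with the unrevealed coordinates set to zero.
2. If the exposed index of $z_b$ is unrevealed, it tests whether $\ell$ owns that index. If so, it reveals the corresponding vector. We call this a *success*.
3. If at least $k/16$ vectors of stage $b$ are now revealed, it reveals the whole stage and increases $b$.
4. It returns the germ of $h_\ell$ computed with all unrevealed vectors replaced by zero.

Put $\eta=\vartheta/(7R)$. Call $x$ *typical* if the sum of $y_{r,a}^2$ over the pairs unrevealed before the query is at most $\eta^2|x_\perp|^2$.

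**Typical queries are answered correctly.** Suppose first that $x_\perp\ne0$. Removing the unrevealed vectors from a set $E$ increases $|\Pi_Ex|$ by a factor of at most $\sqrt{1+\eta^2}<1+1/R$. So, near $x$, the minimum defining $\Lambda$ uses only revealed vectors. If $x_\perp=0$, both the true and the simulated $\Lambda$ are below $R$ near $x$. In either case, $\zeta$ and $(\Lambda-R)_+$ are simulated correctly.

If $|x_\perp|>6R$, then $\zeta=0$ near $x$, and there is nothing more to check. Otherwise every unrevealed coordinate has magnitude less than $\vartheta$ near $x$. These coordinates then affect neither $z$ nor any $s_r^\pm$. Moreover, $s_r^\pm<1/16$ for $r\ge b$. Hence $G_r=0$ for $r>b$, and $\omega_b=G_b$.

The only remaining way for unrevealed coordinates to enter $\phi_*$ is through $G_b(S_b-\bar y_b)$, in which they cancel. The pieces $\phi_{r,a}$ of revealed pairs do not depend on them. By (10), the pieces of unrevealed pairs vanish near $x$, except possibly that of the exposed index in stage $b$. That piece occurs in $h_\ell$ only if $\ell$ owns it, and in that case its vector has just been revealed. So the answer is correct.

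**All points are typical with high probability.** Given the simulated history, the unrevealed vectors form a uniformly random orthonormal family orthogonal to the revealed ones. Let $x^\circ$ be the component of $x$ orthogonal to the revealed vectors. The sum of the squared unrevealed coordinates equals $|x^\circ|^2-|x_\perp|^2$, and its mean is at most $Nk|x^\circ|^2/(m-Nk)$.

By Markov's inequality, $x$ is atypical with probability at most $2Nk/(\eta^2(m-Nk))$. For large $m$, all queries and the output are therefore typical with probability at least $0.995$. On this event, the real and simulated runs coincide.

**Few queries succeed.** Suppose there are at most $Q=c_0\nu Nk$ queries. Given the history, the owner of an unrevealed pair is uniform among the owners not yet excluded. A test preceded by fewer than $\nu/2$ failures on that pair succeeds with probability at most $2/\nu$. At most $2Q/\nu$ pairs accumulate $\nu/2$ failures. The expected number of successes is thus at most $4Q/\nu=4c_0Nk$.

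Completing all stages takes at least $Nk/16$ successes. This has probability at most $64c_0<0.005$. So, with probability at least $0.99$, the two runs coincide, the output $x$ is typical, and $b\le N$.

### D.5 A descent direction at the output

Assume this event. If $|x_\perp|\le6R$, then $s_b^\pm<1/16$, so a stage $r$ as in (9) exists. If $|x_\perp|>6R$, let $r=1$. Define

$$u_0=\frac1{\sqrt k}\sum_ae_{r,a}-\frac{x_\perp}{|x_\perp|},\qquad |u_0|\le\sqrt2 .$$

Consider $x'$ with $|x'-x|\le k/c_0$. This radius does not depend on $R$.

Suppose $\Lambda(x')>R$. Then $|x'_\perp|>R$, so the directions of $x'_\perp$ and $x_\perp$ agree up to $o(1)$. By (11), (12) and $D_r\phi_0\le0$,

$$\langle\nabla h(x'),u_0\rangle\le-\tfrac12+o(1).$$

Suppose instead that $\Lambda(x')\le R$. Then $|x_\perp|\le2R+k/c_0\le6R$, and

$$\langle\nabla h(x'),u_0\rangle=D_r\phi_0(y')/\sqrt k+o(1).$$

In both cases the derivative is at most $o(1)$. By (9), it is at most $-1/(5\sqrt k)$ when $|x'-x|\le\sqrt k/12$.

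Finally, put $\kappa=12\rho/\sqrt k$. Replace each $h_\ell(x)$ by $\kappa h_\ell(x/\kappa)/60$, and let $u=u_0/\sqrt2$. The bounds at the end of D.3 give (a). For (2), there are three ranges:

- If $|x'-x|\le\rho$, the left side is at most $-1/(425\sqrt k)\le-c_0/\sqrt k$.
- If $\rho<|x'-x|\le\rho\sqrt k/c_0$, the left side is at most $o(1)$ and the right side is at least $c_0/\sqrt k$.
- At larger distances, the right side is at least $1$, while $|\nabla h|\le1$. ∎

## E Proofs of Theorems 3 and 4

The Clarke subdifferential is the convex hull of limits of gradients, and any null set may be excluded in taking these limits [7, Theorem 2.5.1]. Suppose $\|U\|_\infty\le1$ and $\langle\nabla f,U\rangle\le\psi$ almost everywhere, where $\psi$ is continuous. If $\psi\le-2\epsilon$ on the ball of radius $\delta$ around $\hat\theta$, it follows that $\mathcal S_\delta(\hat\theta)\ge2\epsilon$. Both proofs use this fact and take $\theta_0=0$.

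### E.1 Proof of Theorem 3

In case (a), let $p=p^*$. In case (b), let $p$ be the given distribution. Use $\sigma_i$ and $\mu_j$ from (1), and let $\mathcal J=\{j:p_j\ge1/(4n)\}$. We have $\mu(\mathcal J)\ge3/4$, by Lemma 2 in case (a) and trivially in case (b). Set

$$K=\Big(\frac{c_0\Phi}{16\epsilon}\Big)^2,\qquad N=\Big\lfloor\frac{c_0\Delta}{512\,\delta\epsilon}\Big\rfloor,\qquad k_j=\lceil Kp_j\rceil,\qquad\rho_j=16\,\delta n\sqrt{p_j}\,\mu_j\Phi .$$

For small enough $c$, the hypotheses give $1\le N\le K/(4n)$. Thus $N\le Kp_j\le k_j\le2Kp_j$ for $j\in\mathcal J$.

**The instance.** For each $j\in\mathcal J$, draw an independent function $h^{(j)}$ from Lemma 3, with $\nu=1$ and parameters $k_j,N,\rho_j$. Divide each block $\theta_i$ into $n$ parts $\theta_{ij}\in\mathbb R^m$, leaving any extra coordinates unused. Define

$$X_j(\theta)=\sum_iA_{ji}\theta_{ij},\qquad f_j(\theta)=h^{(j)}(X_j(\theta)).$$

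For $j\notin\mathcal J$, let $f_j=0$. This problem has profile $A$, and

$$f(0)-\inf f\le\frac1n\sum_{j\in\mathcal J}\frac{2N\rho_j}{\sqrt{k_j}}\le\frac{32N\delta\Phi}{\sqrt K}\le\Delta .$$

**Most examples remain unfinished.** Suppose the algorithm makes at most $T\le c_0NK/100$ queries, of which $T_j$ are to example $j$. Let $\mathcal G$ be the set of $j\in\mathcal J$ for which a vector $u_j$ satisfying (2) exists at $X_j(\hat\theta)$.

Apply Lemma 3 to $h^{(j)}$, treating the other functions as internal randomness and stopping the algorithm if it exceeds the query budget. Together with Markov's inequality, this gives

$$\mathbb P(j\notin\mathcal G)\le0.01+\frac{\mathbb ET_j}{c_0NKp_j}.$$

We have $\sum_j\mu_j\mathbb ET_j/p_j\le T$. In case (a) this holds because $\mu=p$, and in case (b) because $\mathbb ET_j\le Tp_j$. Hence $\mathbb E\,\mu(\mathcal J\setminus\mathcal G)\le0.02$. It follows that $\mu(\mathcal G)\ge1/2$ with probability at least $0.92$.

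**A common descent direction.** On this event, define

$$U_{ij}=\frac{A_{ji}}{n\sqrt{p_j}\,\sigma_i}\,u_j\quad(j\in\mathcal G),\qquad U_{ij}=0\quad(j\notin\mathcal G).$$

By (1), $\|U\|_\infty\le1$ and $X_j(U)=n\sqrt{p_j}\,\mu_j\Phi\,u_j$ for $j\in\mathcal G$. For any displacement $\xi$, Cauchy–Schwarz gives

$$\sum_j\frac{\mu_j|X_j(\xi)|}{\rho_j}\le\frac1{16\delta\Phi}\sum_i\sum_j\frac{A_{ji}|\xi_{ij}|}{n\sqrt{p_j}}\le\frac1{16\delta\Phi}\sum_i\sigma_i|\xi_i|\le\frac{\|\xi\|_\infty}{16\delta}.$$

Each $X_j$ is surjective, so it pulls null sets back to null sets. Using (2) and $Kp_j\le k_j\le2Kp_j$, we obtain for almost every $\xi$

$$\langle\nabla f(\hat\theta+\xi),U\rangle\le\frac{c_0\Phi}{\sqrt K}\sum_{j\in\mathcal G}\mu_j\Big(\frac{2|X_j(\xi)|}{\rho_j}-\frac12\Big)\le16\epsilon\Big(\frac{\|\xi\|_\infty}{8\delta}-\frac14\Big).$$

The right side is at most $-2\epsilon$ when $\|\xi\|_\infty\le\delta$. Therefore $\mathbb E\,\mathcal S_\delta(\hat\theta)\ge1.84\,\epsilon$ on the random instance, and hence on some fixed instance. Since $NK=\Omega(\Delta\Phi^2/(\delta\epsilon^3))$, the theorem follows. ∎

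### E.2 Proof of Theorem 4

Apply Lemma 3 with

$$\nu=n,\qquad\rho=4\delta,\qquad k=\Big\lfloor\Big(\frac{c_0L}{4\epsilon}\Big)^2\Big\rfloor,\qquad N=\Big\lfloor\frac{\Delta\sqrt k}{8\delta L}\Big\rfloor .$$

The hypotheses imply $\epsilon\le cL$, and they give $1\le N\le k$ when $c$ is small enough. Let $f_j=nLh_j$, so that $f=Lh$. Lemma 3(a) gives (3) and $f(0)-\inf f\le\Delta$.

Suppose the algorithm makes at most $c_0nNk$ queries. With probability at least $0.99$, inequality (2) holds at its output. On the ball of radius $\delta$, that inequality bounds $\langle\nabla f,u\rangle$ by $-c_0L/(2\sqrt k)\le-2\epsilon$. Thus $\mathbb E\,\mathcal S_\delta(\hat\theta)>\epsilon$ on some instance. Since $nNk=\Omega(n\Delta L^2/(\delta\epsilon^3))$, the theorem follows. ∎
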